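\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathrm E}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title[Toeplitz and Hankel matrices with stationary entries]{Toeplitz and Hankel matrices with stationary entries: spectral limits are symmetric but can have bounded support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The limiting spectral distributions (LSD) of symmetric Toeplitz and Hankel matrices are symmetric and have unbounded support when the entries are moving sums of i.i.d.\ variables with mean zero and variance one. We ask which of these two properties follows from stationarity alone. Symmetry does: for strictly stationary real entries and any normalization tending to infinity, every distributional limit of the empirical spectral distribution is almost surely symmetric, with no moment or mixing assumption. Unbounded support does not. We construct a stationary ergodic uncorrelated sequence with variance one for which, under the usual scaling, both LSDs exist almost surely, have variance one and are compactly supported. Its moving sums obey the same product formula for moments as in the i.i.d.\ case. Allowing correlations, we also obtain an example with bounded entries.
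\end{abstract}

\maketitle

\section{Introduction and main results}

The \textit{empirical spectral distribution} (ESD) of an $n\times n$ Hermitian matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$ is
\[
F_A=\frac1n\sum_{k=1}^n\delta_{\lambda_k}.
\]
When the ESDs of a sequence of matrices converge weakly, the limit is called the \textit{limiting spectral distribution} (LSD).

For Toeplitz and Hankel matrices with i.i.d.\ entries, the LSDs were found by Bryc, Dembo and Jiang \cite{BDJ}, and in the Toeplitz case also by Hammond and Miller \cite{HM}. Maurya \cite{Mau} treated moving sums of i.i.d.\ variables, and Adhikari, Bose and Maurya \cite{ABM} studied other correlated inputs. Biswas and Sen \cite{BiS} treated heavy-tailed i.i.d.\ entries. In related models the LSD is determined by the covariance of the entries: see \cite{BHS} for circulant type matrices built from linear processes, and \cite{BMP} for Wigner type matrices built from functions of i.i.d.\ variables.

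We index rows and columns by $0,\dots,n-1$. A real sequence $y=(y_j)_{j\in\Z}$ gives the following two matrices.

\vskip2pt
\noindent\textbf{Symmetric Toeplitz matrix:} $T_n(y)=(y_{|i-j|})_{i,j}$.

\vskip2pt
\noindent\textbf{Hankel matrix:} $H_n(y)=(y_{n-1-i-j})_{i,j}$.

\vskip2pt
Let $G_{2p,m}$ be the set of vectors in $\{-m,\dots,m\}^{2p}$ whose coordinates sum to zero. Our starting point is the following result, whose case $m=0$ is due to \cite{BDJ}.

\begin{result}[Theorems 2--4 of \cite{Mau}]\label{res:known}
Let $X_j$ be i.i.d.\ with mean zero and variance one, and put $Y^{(m)}_j=\sum_{r=-m}^mX_{j+r}$. The LSDs of $T_n(Y^{(m)})/\sqrt n$ and $H_n(Y^{(m)})/\sqrt n$ exist almost surely. They are symmetric and have unbounded support. Their $2p$-th moments are $\#G_{2p,m}$ times those for $m=0$.
\end{result}

Thus symmetry and unbounded support survive this kind of dependence. We ask whether they survive every kind of stationary dependence, whenever an LSD exists. Our first theorem shows that unbounded support does not, even for uncorrelated entries. Write $e(x)=e^{2\pi\mathrm ix}$ and
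\[
R_H=\sqrt{1+\sqrt5}<1.8,\qquad R_T=(1+\sqrt2)R_H<4.35 .
\]

\begin{theorem}\label{thm:main}
There are symmetric random variables $\xi_T,\xi_H$ of variance one, with $|\xi_T|\le R_T$ and $|\xi_H|\le R_H$, and a strictly stationary ergodic real sequence $(X_j)_{j\in\Z}$ with $\E X_j=0$ and $\E X_iX_j=\delta_{ij}$, such that the following holds.

\noindent\textup{(i)} Let $(c_r)_{r\in\Z}$ be real and square summable. Put $Y_j=\sum_rc_rX_{j-r}$ and $c(\theta)=\sum_rc_re(r\theta)$. Then, almost surely, the ESDs of $T_n(Y)/\sqrt n$ and $H_n(Y)/\sqrt n$ converge weakly to the laws of
\[
|c(U)|\,\xi_T\qquad\text{and}\qquad |c(U)|\,\xi_H
\]
respectively, where $U$ is uniform on $[0,1)$ and independent of $\xi_T,\xi_H$.

\noindent\textup{(ii)} For some such $c$ with $0<c(\theta)\le1$ almost everywhere, the variables $Y_j$ are bounded by a constant.
\end{theorem}

For $c(\theta)=\sum_{|r|\le m}e(r\theta)$ we have $\int_0^1|c|^{2p}=\#G_{2p,m}$ and $|c|\le2m+1$. This gives the following counterpart of Result \ref{res:known}.

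\begin{corollary}
Let $X$ be as in Theorem \ref{thm:main} and $Y^{(m)}_j=\sum_{r=-m}^mX_{j+r}$, $m\ge0$. Then $Y^{(m)}$ has the same covariance as in Result \ref{res:known}, and the two LSDs have $2p$-th moments $\#G_{2p,m}\,\E\xi_T^{2p}$ and $\#G_{2p,m}\,\E\xi_H^{2p}$. Their supports lie in $\{|x|\le(2m+1)R_T\}$ and $\{|x|\le(2m+1)R_H\}$.
\end{corollary}

Our second theorem shows that symmetry does follow from stationarity.

\begin{theorem}\label{thm:sym}
Let $Y$ be any strictly stationary real sequence, and let $\kappa_n\to\infty$ be non-random. Suppose that, along some subsequence, the ESD of $T_n(Y)/\kappa_n$, or that of $H_n(Y)/\kappa_n$, converges in distribution to a random probability measure $\mu$ on $\R$. Then $\mu$ is almost surely symmetric about zero. If in addition $Y$ is ergodic and the convergence holds in probability, then $\mu$ is non-random.
\end{theorem}

\begin{remark}
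(i) To our knowledge, Theorem \ref{thm:main} gives the first stationary entries of finite variance whose Toeplitz or Hankel LSD is non-degenerate and compactly supported. For $Y=X$, the support of the Hankel LSD lies strictly inside that of the semicircle law with the same variance. The theorem makes no claim about extreme eigenvalues.

\noindent(ii) The closest earlier result is \cite[Theorems 1.2 and 1.3]{BiS}. For i.i.d.\ entries attracted to a stable law of index less than $2$, the suitably scaled Toeplitz ESD converges in distribution to a random symmetric law. This law has bounded support exactly when the index is less than $1$. Theorem \ref{thm:sym} extends the symmetry statement to all stationary entries. The same example shows that its last assertion needs convergence in probability.

\noindent(iii) In the Toeplitz case, symmetry cannot come from the pattern alone, because every list of real numbers is the spectrum of a real symmetric Toeplitz matrix \cite{Lan}. In the Hankel case it does come from the pattern (Lemma \ref{lem:hankel}). This was known when the entries are the Fourier coefficients of a fixed integrable function \cite{HMS}.
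\end{remark}

Some classical sequences have exponential sums of size $O(\sqrt n)$, for example quadratic phases \cite{HL} and the Rudin--Shapiro sequence \cite{Rud}. They give compactly supported limits along subsequences. The difficulty in Theorem \ref{thm:main} is to get convergence along \emph{all} $n$ while keeping stationarity, because such sequences are self-similar only along a geometric progression of scales.

We start from the quadratic phase with the golden ratio, and show that its ESD is asymptotically a periodic function of $\log n$. The argument follows the renormalization of theta sums \cite{HL,Mar}. (Quadratic phases enter a different matrix model in \cite{ALY}.) We then place dilated copies of this sequence in disjoint sets of frequencies, so that the ESD averages over the period. The sets are refined one at a time, by an operation that hardly changes the finite-dimensional distributions. This operation uses the flat polynomials with quadratic phase of Littlewood \cite{Lit} and Chu \cite{Chu}, and the induction is in the spirit of cutting and stacking in ergodic theory.

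Section \ref{sec:pre} collects matrix estimates. Section \ref{sec:chirp} deals with quadratic phases. Theorem \ref{thm:main} is proved in Section \ref{sec:main}, and Theorem \ref{thm:sym} in Section \ref{sec:sym}.

\section{Preliminaries}\label{sec:pre}

Let $\mathcal F$ be the set of real $C^1$ functions on $\R$ with $\sup|f'|\le1$ and $\int|f'|\le1$. The distance
\[
d(\mu,\nu)=\sup_{f\in\mathcal F}\Big|\int f\,d\mu-\int f\,d\nu\Big|
\]
metrizes weak convergence of probability measures. For measures on a fixed compact interval, $d(\mu_n,\nu_n)\to0$ if and only if the differences of all moments tend to zero. We write $\D_a\mu$ for the image of $\mu$ under $x\mapsto ax$.

For an $n\times n$ matrix $A$, let $\tau(A)$ be the trace divided by $n$, let $\|A\|$ be the operator norm, and put $|A|=(A^*A)^{1/2}$ and $\|A\|_2=\tau(A^*A)^{1/2}$. In terms of the singular values $s_1(A)\ge\dots\ge s_n(A)$, define
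\[
\rho(A)=\frac1n\sum_k\min(s_k(A),1),\qquad \pi_A(s)=\frac1n\#\{k:s_k(A)>s\}.
\]
The quantity $\rho$ measures the ``small rank plus small norm'' approximation familiar from \cite{GS}.

\begin{result}[rank inequality \cite{BS} and Lidskii's theorem \cite{Bha}]\label{res:rank}
Let $A,B$ be $n\times n$ Hermitian matrices. The distribution functions of $F_A$ and $F_B$ differ by at most $\rank(A-B)/n$. The ordered eigenvalues satisfy $\frac1n\sum_k|\lambda_k(A)-\lambda_k(B)|\le\tau|A-B|$.
\end{result}

\begin{result}[large sieve, Theorem 1 of \cite{MV}]\label{res:sieve}
If the points $\theta_i$ are $\delta$-separated modulo one and $j$ runs over $s$ consecutive integers, then the matrix $(e(j\theta_i))_{i,j}$ has squared norm at most $s+\delta^{-1}$.
\end{result}

\begin{lemma}\label{lem:rho}
\textup{(i)} $\rho$ is subadditive, $\rho(A)\le\|A\|_2$ and $\rho(A)\le\rank(A)/n$.

\noindent\textup{(ii)} For $s\ge1$, both $\rho(AB)$ and $\rho(BA)$ are at most $\pi_A(s)+s\rho(B)$.

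\noindent\textup{(iii)} If $A,B$ are Hermitian, then $d(F_A,F_B)\le\rho(A-B)$.
\end{lemma}

\begin{proof}
If $A'$ has rank $r$, then $s_{k+r}(A)\le s_k(A-A')$, so $\rho(A)\le r/n+\tau|A-A'|$. Equality holds when $A'$ is the part of $A$ with singular values greater than one, and this part is Hermitian if $A$ is. Together with Result \ref{res:rank}, this gives (i) and (iii). For (ii), write $A$ as a matrix of rank $n\pi_A(s)$ plus a matrix of norm at most $s$.
\end{proof}

\begin{definition}
A sequence $(B_n)$ of matrices, random or not, is \textit{tight} if $\lim_{s\to\infty}\limsup_n\E\pi_{B_n}(s)=0$. We write $B_n\approx B'_n$ if $\E\rho(B_n-B'_n)\to0$.
\end{definition}

By the decomposition used for (ii), sums and products of tight sequences are tight. Since $\pi_A(1)\le\rho(A)$, tightness is also preserved by $\approx$.

Let $(\sigma y)_j=y_{j-1}$, and let $S$ be the $n\times n$ cyclic shift, so that $(SB)_{i,j}=B_{i-1,j}$ with indices modulo $n$. Its eigenvalues are $e(k/n)$, $0\le k<n$. For a function $\psi$ on $\T=\R/\Z$, let $\psi(S)$ be the matrix with the same eigenvectors and with eigenvalues $\psi(k/n)$. If $\psi=\sum_r\hat\psi(r)e(r\,\cdot)$ is smooth, then $\psi(S)=\sum_r\hat\psi(r)S^r$, and for bounded $y$ we put
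\[
\psi*y=\sum_r\hat\psi(r)\,\sigma^ry .
\]
The complex conjugate of $\psi*y$ is $\psi^\dagger*\bar y$, where $\psi^\dagger(\theta)=\overline{\psi(-\theta)}$. The matrices $S^k$, $0\le k<n$, are orthonormal for $\|\cdot\|_2$, so
\begin{equation}\label{eq:bessel}
\sum_{k=0}^{n-1}|\tau(S^kB)|^2\le\|B\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:hankel}
If $(H_n)$ is a tight sequence of real Hankel matrices, random or not, then $\E\,d(F_{H_n},F_{-H_n})\to0$.
\end{lemma}

\begin{proof}
Write $\check\psi(\theta)=\psi(-\theta)$. The matrix $S^rH_n-H_nS^{-r}$ has rank at most $2|r|$. Hence $p(S)H_n\approx H_n\check p(S)$ for every trigonometric polynomial $p$. Let $v=1$ on $[0,\frac12)$ and $v=-1$ on $[\frac12,1)$. By Lemma \ref{lem:rho},
\[
\limsup_n\E\rho\big(v(S)H_n-H_n\check v(S)\big)\le2\limsup_n\E\pi_{H_n}(s)+2s\int_\T|v-p| .
\]
Choosing first $s$ and then $p$ makes the right side arbitrarily small. The matrix $\check v(S)+v(S)$ has rank at most two, and $v(S)$ is Hermitian and unitary. So $v(S)H_nv(S)^*\approx-H_n$, and Lemma \ref{lem:rho}(iii) applies.
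\end{proof}

For a complex sequence $y$, define the $n\times n$ matrices
\[
A_n(y)=(y_{i-j})_{i,j},\qquad L_n(y)=(y_{i-j}\mathbf 1_{i>j})_{i,j}.
\]

\begin{lemma}\label{lem:shift}
Let $B_n$ be $A_n$ or $L_n$, and let $r\in\Z$. The matrix $S^rB_n(y)-B_n(y)S^r$ is supported on at most $|r|$ rows and $|r|$ columns. Outside at most $|r|$ rows, $B_n(\sigma^ry)-S^rB_n(y)$ agrees with a Toeplitz matrix that has at most $|r|$ non-zero diagonals and norm at most $\sum_{|j|\le|r|}|y_j|$.
\end{lemma}

\begin{proof}
Away from the rows and columns that wrap around, both $S^rL_n(y)$ and $L_n(y)S^r$ have entries $y_{i-j-r}\mathbf 1_{i-j>r}$. The entries of $L_n(\sigma^ry)$ are $y_{i-j-r}\mathbf 1_{i-j>0}$. For $A_n$, omit the indicators.
\end{proof}

In Sections \ref{sec:chirp} and \ref{sec:main} we handle both patterns together. In the \textit{Toeplitz case} and the \textit{Hankel case} respectively, put
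\[
K_n(y)=\frac1{\sqrt n}L_n(y),\quad R=R_T;\qquad\qquad
K_n(y)=\frac1{\sqrt n}\begin{pmatrix}0&0\\A_n(y)&0\end{pmatrix},\quad R=R_H .
\]
In the Hankel case $S$ stands for $S\oplus S$, and \eqref{eq:bessel} still holds. Let $\mu_n(y)$ be the ESD of $K_n(y)+K_n(y)^*$. For real $y$, this is the ESD of $(T_n(y)-y_0I)/\sqrt n$ in the Toeplitz case, and the symmetrization of the ESD of $H_n(y)/\sqrt n$ in the Hankel case. Lemma \ref{lem:rho} gives
\begin{equation}\label{eq:L2}
d(\mu_n(y),\mu_n(y'))\le2\|K_n(y-y')\|_2\le2\Big(\frac1n\sum_{|j|<n}|y_j-y'_j|^2\Big)^{1/2}.
\end{equation}
Each difference in Lemma \ref{lem:shift} has at most $2|r|n$ non-zero entries, all of modulus at most $2\|y\|_\infty$. Summing over $r$, we get for smooth $\psi$
\begin{equation}\label{eq:filter}
\|K_n(\psi*y)-\psi(S)K_n(y)\|_2+\|\psi(S)K_n(y)-K_n(y)\psi(S)\|_2\le C_\psi\|y\|_\infty\,n^{-1/2}.
\end{equation}

The next lemma says that a change confined to a small set of frequencies has little effect on the ESD, even if its amplitude is large.

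\begin{lemma}\label{lem:narrow}
Fix $C>0$ and a smooth $\psi$ that vanishes outside a finite union $E$ of intervals, of total length $|E|$. Uniformly over all sequences $y$ and all $z$ with $\|z\|_\infty\le C$,
\[
d\big(\mu_n(y+2\re(\psi*z)),\mu_n(y)\big)\le4|E|+o(1).
\]
\end{lemma}

\begin{proof}
The rank of $\psi(S)$, divided by the dimension, is at most $|E|+o(1)$. So \eqref{eq:filter} gives $\rho(K_n(\psi*z))\le|E|+o(1)$. The same bound holds for $K_n(\psi^\dagger*\bar z)$ and for the two adjoints. Now use Lemma \ref{lem:rho}.
\end{proof}

A \textit{word} $w(K)$ is a product of factors $K$ and $K^*$. Its \textit{degree} $\ell(w)$ is the number of factors $K$ minus the number of factors $K^*$. It is \textit{balanced} if $\ell(w)=0$.

\section{ESD of matrices with quadratic phase entries}\label{sec:chirp}

Let $\alpha=(\sqrt5-1)/2$. Its algebraic conjugate is $\alpha'=\alpha-\sqrt5=-1/\alpha$.

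\begin{definition}
A \textit{chirp} is a sequence $x_j=e(\alpha j^2/2+\beta j+\gamma)$ with $\beta,\gamma\in\T$. For a \textit{random chirp}, $(\beta,\gamma)$ is uniform on $\T^2$; such a sequence is stationary. The \textit{dilation} of a sequence $z$ by a positive integer $N$ is
\[
z^{[N]}_j=\sqrt N\,z_{j/N}\ \text{ if }N\mid j,\qquad z^{[N]}_j=0\ \text{ otherwise}.
\]
\end{definition}

All limits in this section are taken as $n\to\infty$, and are \emph{uniform in the parameters $\beta,\gamma$ of the chirps}.

\begin{lemma}\label{lem:norm}
For a chirp $x$, both $\|K_n(x)\|$ and $\|K_n(x)+K_n(x)^*\|$ are at most $R+o(1)$.
\end{lemma}

\begin{proof}
Let $1\le k<s$ and let $l$ be the integer nearest to $k\alpha$. The product $(l-k\alpha)(l-k\alpha')=l^2+lk-k^2$ is a non-zero integer, and $|l-k\alpha'|\le\sqrt5\,s$. So $s$ consecutive multiples of $\alpha$ are $1/(\sqrt5\,s)$-separated modulo one. Up to unimodular factors depending only on $i$ or only on $j$, the entry $x_{i-j}$ equals $e(-\alpha ij)$. By Result \ref{res:sieve}, every block of $A_n(x)$ with at most $s$ consecutive rows and at most $s$ consecutive columns has norm at most $R_H\sqrt s$. This settles the Hankel case.

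In the Toeplitz case, bisect the index set repeatedly. This writes $L_n(x)=\sum_{k=1}^{\lceil\log_2n\rceil}B_k$, where $B_k$ consists of the blocks joining the two halves of each interval bisected at step $k$. These intervals are disjoint, so
\[
\|B_k\|=\|B_k+B_k^*\|\le R_H\lceil n2^{-k}\rceil^{1/2}.
\]
It remains to note that $\sum_{k\ge1}2^{-k/2}=1+\sqrt2$.
\end{proof}

Sorting the indices by their residues modulo $N$ shows that
\begin{equation}\label{eq:blocks}
K_n(x^{[N]})\ \text{ is unitarily equivalent to }\ \bigoplus_{r=1}^N\sqrt{Nm_r/n}\;K_{m_r}(x),\qquad |m_r-n/N|<1 .
\end{equation}
In particular, its norm is bounded for fixed $N$.

\begin{lemma}\label{lem:indep}
Fix $N\ge1$, $k\in\Z$ and a word $w$, with $(k,\ell(w))\neq(0,0)$. Let $x$ be a chirp and $K=K_n(x^{[N]})$. Then $\tau(S^kw(K))\to0$.
\end{lemma}

\begin{proof}
Put $z=x^{[N]}$ and $\omega=e(-\alpha/2-\beta)$. Then $e(\alpha j/N)z_j=\omega z_{j+N}$ for all $j$. Let $\Delta$ be the diagonal matrix with entries $e(\alpha i/N)$, repeated twice in the Hankel case. With errors measured in $\|\cdot\|_2$, we have by \eqref{eq:filter}
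\[
\Delta K\Delta^*=\omega K_n(\sigma^{-N}z)=\omega S^{-N}K+o(1),\qquad SK=KS+o(1).
\]
Also $\Delta S\Delta^*=e(\alpha/N)S+o(1)$. All these matrices have bounded norm. Write $\tau_k=\tau(S^kw(K))$ and $\ell=\ell(w)$. Conjugating by $\Delta$ inside the trace gives, for every fixed $k$,
\[
\tau_k=e(k\alpha/N)\,\omega^{\ell}\,\tau_{k-N\ell}+o(1).
\]
If $\ell=0$ and $k\ne0$, then $\tau_k\to0$ because $\alpha$ is irrational. If $\ell\ne0$, then for every fixed $J$, \eqref{eq:bessel} gives
\[
J|\tau_k|^2=\sum_{i=0}^{J-1}|\tau_{k-iN\ell}|^2+o(1)\le\|w(K)\|_2^2+o(1).
\]
Since $J$ is arbitrary, $\tau_k\to0$.
\end{proof}

For $s>0$, let $t(s)\in\T$ be the class of $\log s/\log(\alpha^{-2})$.

\begin{lemma}\label{lem:periodic}
In each of the two cases there is a weakly continuous family $(\nu_t)_{t\in\T}$ of symmetric laws on $[-R,R]$, each of variance one, such that for chirps $x$ and fixed $N$,
\[
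d\big(\mu_n(x^{[N]}),\ \nu_{t(n)-t(N)}\big)\to0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:blocks} we may take $N=1$. By Lemma \ref{lem:indep}, each moment of $\mu_n(x)$ is, up to $o(1)$, a sum of traces of balanced words. These traces do not depend on $\beta$ or $\gamma$. So we may take $\beta=\gamma=0$, and every limit point of $\mu_n(x)$ is symmetric. By Lemma \ref{lem:norm}, every limit point is carried by $[-R,R]$ and has second moment $\lim_n2\|K_n(x)\|_2^2=1$.

It is now enough to prove the following claim: $\mu_n(x)$ converges along every sequence $n\to\infty$ on which $t(n)$ converges. Indeed, each $t\in\T$ is the limit of such a sequence. Merging two sequences shows that the limit $\nu_t$ depends only on $t$. A diagonal argument gives continuity in $t$, and compactness of $\T$ then gives the lemma.

We first smooth the matrix. Let $\Omega$ be $\{0<v<u<1\}$ in the Toeplitz case and $(0,1)^2$ in the Hankel case. For real $\phi\in C_c^\infty(\Omega)$, put
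\[
B=n^{-1/2}\big(\phi(i/n,j/n)\,x_{i-j}\big)_{i,j}.
\]
Expanding $\phi$ in a Fourier series shows that $\|B\|\le C_\phi\|A_n(x)\|/\sqrt n=O(1)$. Define $\tilde K$ like $K_n(x)$, with $B$ in place of $L_n(x)/\sqrt n$ or $A_n(x)/\sqrt n$. Let $\tilde\mu_n$ be the average over $\gamma\in\T$ of the ESD of $e(\gamma)\tilde K+e(-\gamma)\tilde K^*$. Since $\mu_n(e(\gamma)x)$ is asymptotically independent of $\gamma$, Lemma \ref{lem:rho} gives
\[
\limsup_nd(\tilde\mu_n,\mu_n(x))\le2\|1-\phi\|_{L^2(\Omega)} .
\]
The right side can be made arbitrarily small, so it suffices to prove the claim for $\tilde\mu_n$. Its moments are fixed linear combinations of traces $\tau(w(B))$ with $w$ balanced.

Let $w$ be balanced of length $2p$, and expand $\tau(w(B))$ over closed paths $i_0,i_1,\dots,i_{2p}=i_0$. Let $a_1,\dots,a_p$ be the differences $i_{s-1}-i_s$ at the factors $B$, and let $b_1,\dots,b_p$ be the differences $i_s-i_{s-1}$ at the factors $B^*$. The only relation among them is $\sum a_r=\sum b_r$. Put
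\[
u_r=\sum_{s\le r}(a_s-b_s),\qquad z_r=a_r-u_r=b_r-u_{r-1},\qquad v_r=z_r-z_{r+1}.
\]
Since $u_0=u_p=0$,
\[
\frac12\sum_{r=1}^p(a_r^2-b_r^2)=\sum_{r=1}^pz_r(u_r-u_{r-1})=\sum_{r=1}^{p-1}u_rv_r .
\]
The variables $(i_0,z_p)\in\Z^2$ and $u,v\in\Z^{p-1}$ are linear coordinates on the lattice $\Z^{2p}$ of closed paths. Hence, for some $\Psi\in C_c^\infty(\R^{2p})$ independent of $n$,
\[
\tau(w(B))=n^{-p-1}\sum_{j\in\Z^2}\ \sum_{u,v\in\Z^{p-1}}\Psi\Big(\frac jn,\frac un,\frac vn\Big)\,e(\alpha\,u\cdot v).
\]
Let $\hat\Psi$ be the Fourier transform of $\Psi$ in its last $p-1$ variables, and put $\Gamma_n=n^{-2}\sum_{j\in\Z^2}\hat\Psi(j/n,\cdot,\cdot)$. Poisson summation in $v$ yields
\begin{equation}\label{eq:poisson}
\tau(w(B))=\sum_{u,l\in\Z^{p-1}}\Gamma_n\Big(\frac un,\ n(l-\alpha u)\Big).
\end{equation}
The functions $\Gamma_n$ converge uniformly to a continuous function, and they decay faster than any power, uniformly in $n$. The sum \eqref{eq:poisson} runs over $\Lambda_n^{p-1}$, where
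\[
\Lambda_n=\{(u/n,\ n(l-\alpha u)):u,l\in\Z\}.
\]

If $t(n)$ converges, we can write $n=\alpha^{-2k}s$ with integers $k\to\infty$ and $s\to s_\infty>0$. As $\alpha$ is a unit of $\Z[\alpha]$, we may substitute $l-\alpha u=\alpha^{2k}\zeta$ with $\zeta\in\Z[\alpha]$. Conjugating gives $l-\alpha'u=\alpha^{-2k}\zeta'$. Therefore
\[
\Lambda_n=\Big\{\Big(\frac{\zeta'-\alpha^{4k}\zeta}{\sqrt5\,s},\ s\zeta\Big):\zeta\in\Z[\alpha]\Big\}.
\]
The basis of $\Lambda_n$ given by $\zeta=1,\alpha$ converges to a basis of $\R^2$. So \eqref{eq:poisson} converges by dominated convergence, and the claim follows.
\end{proof}

We next combine several dilated chirps, filtered into disjoint sets of frequencies. Write $\langle y,y'\rangle_n=\frac1n\sum_{j=1}^ny_j\overline{y'_j}$.

\begin{lemma}\label{lem:super}
Fix finitely many positive integers $N_v$ and smooth functions $\psi_v$ on $\T$. Suppose that the $\psi_v$ vanish outside $(0,\frac12)$ and that $\psi_v\psi_{v'}=0$ for $v\ne v'$. Put $a=\sum_v|\psi_v|$. Let $N(\theta)=N_v$ where $\psi_v(\theta)\ne0$, and $N(\theta)=1$ where $a(\theta)=0$. For chirps $x_v$, let $y=2\re\sum_v\psi_v*x_v^{[N_v]}$. Then
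\[
d\Big(\mu_n(y),\ 2\int_0^{1/2}\D_{a(\theta)}\,\nu_{t(n)-t(N(\theta))}\,d\theta\Big)\to0,
\]
and $\langle\sigma^hy,y\rangle_n\to2\int_0^{1/2}a(\theta)^2\cos(2\pi h\theta)\,d\theta$ for every $h\in\Z$.
\end{lemma}

\begin{proof}
Write $y=\sum\psi*z$, where $(\psi,z)$ runs over the pairs $(\psi_v,x_v^{[N_v]})$ and $(\psi_v^\dagger,\bar x_v^{[N_v]})$. The functions $\psi$ from any two different pairs have product zero. Since $S$ is real and $K_n(\bar z)=\overline{K_n(z)}$, Lemmas \ref{lem:indep} and \ref{lem:periodic} also hold for conjugated chirps.

By \eqref{eq:filter} and Lemma \ref{lem:rho}, we may replace $K_n(y)$ by $Q=\sum\psi(S)K_n(z)$, which has bounded norm. Expand $\tau((Q+Q^*)^h)$ for $h\ge1$, and move the functions of $S$ to the left. By \eqref{eq:filter} this costs $o(1)$. Terms that involve two different pairs then vanish. Every other term has the form $\tau\big((\psi^i\bar\psi^{h-i})(S)\,w(K_n(z))\big)$ with $\ell(w)=2i-h$. Expand $\psi^i\bar\psi^{h-i}$ in its Fourier series and apply Lemma \ref{lem:indep}. The term is $o(1)$ if $w$ is not balanced, and is $\tau(w(K_n(z)))\int_\T|\psi|^h+o(1)$ if it is. Hence
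\[
\tau((Q+Q^*)^h)=\sum_{(\psi,z)}\int_\T|\psi|^h\cdot\int\lambda^h\,\mu_n(z)(d\lambda)+o(1).
\]
The first assertion now follows from Lemma \ref{lem:periodic}.

For bounded $z,z'$ we have $\langle\psi*z,\psi'*z'\rangle_n=\langle(\psi\overline{\psi'})*z,z'\rangle_n+o(1)$. For a chirp $x$, the numbers $x_{j-r}\bar x_j$ form a geometric progression with ratio $e(-\alpha r)$. So each of our sequences $z$ satisfies $\langle\sigma^rz,z\rangle_n\to\delta_{r0}$. It follows that $\langle\sigma^hy,y\rangle_n\to\sum_{(\psi,z)}\int_\T|\psi(\theta)|^2e(h\theta)\,d\theta$, which is the second assertion.
\end{proof}

\section{LSD of $T_n(Y)$ and $H_n(Y)$}\label{sec:main}

The following lemma replaces one chirp by two dilated chirps in disjoint sets of frequencies, with almost no change in the finite-dimensional distributions. Spaces of sequences carry the product topology, and $\{\cdot\}$ denotes the fractional part.

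\begin{lemma}\label{lem:split}
Let $0<\eps<1$ and let $D$ be a positive integer. Let $\mathcal U$ be a weak neighbourhood of the law of a random chirp, among the laws on $\{z:\|z\|_\infty\le2\}$. There is a multiple $q$ of $D$ such that, for every large integer $M$, there are smooth functions $\chi_0,\chi_1$ on $\T$ with the following properties.
\begin{enumerate}
\item[(a)] $|\chi_i|\le1$, and $\chi_i(\theta)\neq0$ if and only if $\{q\theta\}\in(\frac i2,\frac{i+1}2)$. Moreover $|\chi_0|+|\chi_1|=1$ outside a set of measure at most $\eps$.
\item[(b)] For bounded sequences $z_0,z_1$, the sequence $\Phi(z_0,z_1)=\chi_0*z_0^{[M]}+\chi_1*z_1^{[M]}$ satisfies $\|\Phi(z_0,z_1)\|_\infty\le(1+\eps)\max_i\|z_i\|_\infty$.
\item[(c)] If $x_0,x_1$ are random chirps, $u$ is uniform on $\{0,\dots,M-1\}$ and all three are independent, then the law of $\sigma^{-u}\Phi(x_0,x_1)$ lies in $\mathcal U$.
\end{enumerate}
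\end{lemma}

\begin{proof}
Let $0<\eta<\eps/4$. Take $q$ to be a large power of $2D$, and take $b\equiv1\pmod{2D}$ with $|b/q-\alpha|<\eta$. Then $q$ is even and coprime to $b$. The sequence $e(bj^2/2q)$ therefore has period $q$, and over a period it is orthogonal to its non-trivial translates. So
\[
e(bj^2/2q)=q^{-1/2}\sum_{r=0}^{q-1}\omega_r\,e(-jr/q)\qquad\text{with }|\omega_r|=1 .
\]
Choose a smooth $g_0:\R\to[0,1]$ that is positive exactly on $(0,\frac12)$ and equals one on $[\eta,\frac12-\eta]$. Put $g_1=g_0(\cdot-\frac12)$, and define
\[
\chi_i\Big(\frac{r+s}q\Big)=e(-\tfrac18)\,\omega_r\,g_i(s)\,e\Big(\frac{Ms^2}{2q}\Big),\qquad r=0,\dots,q-1,\quad 0\le s<1 .
\]
These functions are smooth and satisfy (a).

Put $\alpha_M=b/q-1/(qM)$. Completing the square gives
\[
\hat\chi_i(j)=M^{-1/2}\,e(\alpha_Mj^2/2)\,\tilde g_i(j/M),\qquad
\tilde g_i(x)=e(-\tfrac18)\sqrt{\frac Mq}\int_\R g_i(s)\,e\Big(\frac{M(s-x)^2}{2q}\Big)ds .
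\]
By Fresnel's formula, the Fourier transform of $\tilde g_i$ at $\xi$ is that of $g_i$ multiplied by $e(-q\xi^2/2M)$. Hence $\tilde g_i\to g_i$ in the Schwartz space as $M\to\infty$. We have
\begin{equation}\label{eq:Phi}
\Phi(z_0,z_1)_j=\sum_{i=0,1}\ \sum_{k\in\Z}(z_i)_k\;e\big(\alpha_M(j-kM)^2/2\big)\;\tilde g_i(j/M-k).
\end{equation}
Replacing $\tilde g_i$ by $g_i$ changes this by $o(1)\max_i\|z_i\|_\infty$ as $M\to\infty$, uniformly in $j$. After the replacement at most one term is non-zero. This proves (b).

For (c), fix a finite set of indices $j$. Let $i=0$ if $u<M/2$ and $i=1$ otherwise. Outside an event of probability $4\eta+o(1)$, \eqref{eq:Phi} gives for all these $j$
\[
\Phi(x_0,x_1)_{j+u}=\zeta\,e(\alpha_Mj^2/2+\alpha_Muj)+o(1),\qquad \zeta=(x_i)_0\,e(\alpha_Mu^2/2).
\]
The variable $\zeta$ is uniform on the unit circle and independent of $u$. As $M\to\infty$, the variables $u\bmod q$ and $u/M$ become independent and uniform. Since $b$ is coprime to $q$, the variable $\alpha_Mu=(bu-u/M)/q$ becomes uniform modulo one. Finally, $|\alpha_M-\alpha|<\eta$ for large $M$. So (c) holds provided $\eta$ was chosen small enough in terms of $\mathcal U$.
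\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\xi$ have the law $\nu=\int_\T\nu_t\,dt$, with $\nu_t$ as in Lemma \ref{lem:periodic}. In the two cases this defines $\xi_T$ and $\xi_H$. They are symmetric, have variance one and satisfy the stated bounds.

\vskip3pt
\noindent\textbf{Step 1: a tree of frequency sets.} We view the positive integers as a binary tree in which $k$ has children $2k$ and $2k+1$. The nodes are split in increasing order. At \textit{stage $k$}, the nodes $1,\dots,k-1$ have been split and the leaves are $k,\dots,2k-1$.

Each node $v$ carries an integer $N_v$, a finite union $E_v$ of half-open intervals with rational endpoints, and a smooth function $\psi_v$ that vanishes outside $E_v$. At the root, $N_1=1$, $E_1=[0,\frac12)$, and $0<\psi_1\le1$ on $(0,\frac12)$.

To split the node $k$, apply Lemma \ref{lem:split} with $\eps=2^{-k}$, with $D$ a common denominator of the endpoints of $E_k$, and with a neighbourhood $\mathcal U_k$ that will be chosen in Step 3. Call the resulting objects $q_k$, $M_k$, $\chi_{k,i}$ and $\Phi_k$. The values $t(M)$ with $M$ large are dense in $\T$, so we may also require
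\begin{equation}\label{eq:phase}
\operatorname{dist}_\T\big(t(N_kM_k),\,k\alpha\big)\le1/k .
\end{equation}
For $i=0,1$, put
\begin{gather*}
N_{2k+i}=N_kM_k,\qquad \psi_{2k+i}(\theta)=\psi_k(\theta)\,\chi_{k,i}(N_k\theta),\\
E_{2k+i}=\big\{\theta\in E_k:\{q_kN_k\theta\}\in[\tfrac i2,\tfrac{i+1}2)\big\}.
\end{gather*}
Since $D$ divides $q_k$, the set $E_k$ is cut exactly in half. Thus $|E_v|=2^{-1-\lfloor\log_2v\rfloor}\le1/v$.

The sets $E_v$ with $k\le v<2k$ partition $[0,\frac12)$. On each such $E_v$ define
\[
a_k(\theta)=|\psi_v(\theta)|,\qquad t_k(\theta)=t(N_v).
\]
By Lemma \ref{lem:split}(a), the functions $a_k$ decrease in $k$ and are positive almost everywhere. Also $a_{k+1}=a_k$ outside a set of measure at most $2^{-k}$. By the Borel--Cantelli lemma, $a=\lim_ka_k$ satisfies $0<a\le1$ almost everywhere. We extend $a$ to an even function on $\T$.

For a trigonometric polynomial $c$ with real coefficients, put
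\[
\mu^c_{k,n}=2\int_0^{1/2}\D_{|c(\theta)|a_k(\theta)}\,\nu_{t(n)-t_k(\theta)}\,d\theta,\qquad
\mu^c=2\int_0^{1/2}\D_{|c(\theta)|a(\theta)}\,\nu\,d\theta .
\]
Thus $\mu^c$ is the law of $|c(U)|a(U)\xi$. We claim that
\begin{equation}\label{eq:average}
\lim_{k\to\infty}\ \sup_n\ d(\mu^c_{k,n},\mu^c)=0 .
\end{equation}

Fix a node $v_0$ and an integer $r\ne0$. At a stage $k>v_0$, the leaves that descend from $v_0$ form at most two runs of consecutive integers. On each run, $|E_v|$ is constant and at most $1/k$. By \eqref{eq:phase}, $t(N_v)=\lfloor v/2\rfloor\alpha+O(1/k)$ for these leaves. Summing geometric series gives $\int_{E_{v_0}}e(rt_k)=O_r(1/k)$. The functions $e(rt_k)$ are bounded and lie in the linear span of the indicators of the sets $E_v$. Hence they tend weakly to zero in $L^2[0,\frac12)$.

The $h$-th moment $m_h(t)$ of $\nu_t$ is continuous on $\T$. Approximating it uniformly by trigonometric polynomials, and using $a_k\to a$, we obtain
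\[
\int_0^{1/2}(|c|a_k)^h\,m_h(s-t_k)\,d\theta\ \longrightarrow\ \int_0^{1/2}(|c|a)^h\,d\theta\cdot\int_\T m_h
\]
uniformly in $s\in\T$. All the measures in \eqref{eq:average} are carried by one compact interval, so the claim follows.

\vskip3pt
\noindent\textbf{Step 2: the sequence at stage $k$.} Attach a random chirp $Z_v$ to each leaf $v\in\{k,\dots,2k-1\}$. Attach a uniform variable $u_v\in\{0,\dots,M_v-1\}$ to each node $v<k$. Take all of these independent, and define
\[
Z_v=\sigma^{-u_v}\Phi_v(Z_{2v},Z_{2v+1})\quad(v=k-1,\dots,1),\qquad W^{(k)}=2\re(\psi_1*Z_1).
\]
If $Z_{2v}$ and $Z_{2v+1}$ are independent and stationary, then the law of $\Phi_v(Z_{2v},Z_{2v+1})$ is invariant under $\sigma^{M_v}$, and so $Z_v$ is stationary. By induction, the law $P_k$ of $W^{(k)}$ is stationary. By Lemma \ref{lem:split}(b), $\|Z_1\|_\infty\le\prod_v(1+2^{-v})<3$. Hence $\|W^{(k)}\|_\infty\le C_0$ for a constant $C_0$ independent of $k$.

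Using $(\chi*z)^{[N]}=\chi(N\,\cdot)*z^{[N]}$, we can unfold the recursion:
\begin{equation}\label{eq:unfold}
W^{(k)}=2\re\sum_{v=k}^{2k-1}\psi_v*\sigma^{-s_v}Z_v^{[N_v]} .
\end{equation}
The integers $s_v$ are determined by $u_1,\dots,u_{k-1}$, so they take finitely many values. The sequence $W^{(k+1)}$ is obtained from \eqref{eq:unfold} by replacing the chirp $Z_k$ with an independent sequence $V$ of the form given in Lemma \ref{lem:split}(c). In this coupling,
\begin{equation}\label{eq:diff}
W^{(k+1)}-W^{(k)}=2\re(\psi_k*z)\qquad\text{with }\|z\|_\infty\le3\sqrt{N_k}.
\end{equation}

\vskip3pt
\noindent\textbf{Step 3: choice of the neighbourhoods.} Let $c^{(1)},c^{(2)},\dots$ list the trigonometric polynomials with real rational coefficients. For a real sequence $y$, let $\delta_{k,n}(y)$ be the maximum of $d(\mu_n(c*y),\mu^c_{k,n})$ over $c\in\{c^{(1)},\dots,c^{(k)}\}$ and over the Toeplitz and Hankel cases. It is a continuous function of $y$.

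Suppose that stage $k$ has been reached. Apply Lemma \ref{lem:super} to \eqref{eq:unfold}, with the functions $c(\theta)e(-s_v\theta)\psi_v(\theta)$. It shows that $\delta_{k,n}(W^{(k)})\to0$ as $n\to\infty$, uniformly over all realizations. Then apply Lemma \ref{lem:narrow} to \eqref{eq:diff}, with the functions $c\psi_k$. The data $\psi_k$, $E_k$ and $N_k$ are already fixed, and $4|E_k|\le4/k$. So we can choose $n_k>n_{k-1}$ (with $n_0=0$) \emph{before splitting the node $k$}, in such a way that, however it is split,
\begin{equation}\label{eq:good}
\delta_{k,n}(W^{(k+1)})<5/k\qquad\text{for all }n\ge n_k\text{ and all realizations}.
\end{equation}
By Lemma \ref{lem:super} we may also assume that every realization $y$ of $W^{(k)}$ satisfies
\begin{equation}\label{eq:cov}
\Big|\langle\sigma^hy,y\rangle_{n_k}-2\int_0^{1/2}a_k(\theta)^2\cos(2\pi h\theta)\,d\theta\Big|<\frac1k\qquad\text{for }|h|\le k .
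\end{equation}
For $k\ge2$, let $O_k$ be the open set of real sequences $y$ that satisfy \eqref{eq:cov} and
\[
\delta_{k-1,n}(y)<5/(k-1)\qquad\text{for }n_{k-1}\le n\le n_k .
\]
By \eqref{eq:good} at the previous stage, $P_k(O_k)=1$.

We now choose $\mathcal U_k$ so as to maintain the inequalities
\begin{equation}\label{eq:induct}
P_k(O_j)>1-2^{-j}\qquad(2\le j\le k).
\end{equation}
Assume that they hold at stage $k$. They are finitely many weakly open conditions on $P_k$. The Fourier coefficients of $\psi_k$ are summable, so the law of \eqref{eq:unfold} depends weakly continuously on the law of $Z_k$, as long as $\|Z_k\|_\infty\le2$. Hence there is a neighbourhood $\mathcal U_k$ such that $P_{k+1}(O_j)>1-2^{-j}$ for $2\le j\le k$ whenever the law of $V$ lies in $\mathcal U_k$. We split the node $k$ with this $\mathcal U_k$. Since $P_{k+1}(O_{k+1})=1$, \eqref{eq:induct} holds at stage $k+1$.

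\vskip3pt
\noindent\textbf{Step 4: the limit.} Let $P$ be a weak limit point of $(P_k)$ on the compact space $[-C_0,C_0]^\Z$. It is stationary, and $P(\overline{O_j})\ge1-2^{-j}$ by \eqref{eq:induct}. By the Borel--Cantelli lemma, $P$-almost every sequence lies in $\overline{O_j}$ for all large $j$. By the ergodic decomposition, there is a stationary \emph{ergodic} sequence $W$, bounded by $C_0$, that has this property almost surely.

Together with \eqref{eq:average}, the definition of $O_j$ shows that almost surely
\begin{equation}\label{eq:rational}
\mu_n(c*W)\to\mu^c\qquad\text{for all }c\in\{c^{(1)},c^{(2)},\dots\}.
\end{equation}
By \eqref{eq:cov} and the ergodic theorem, $\E W_0W_h=\int_\T a(\theta)^2e(h\theta)\,d\theta$. This spectral measure has no atom at zero, so $\E W_0=0$.

\vskip3pt
\noindent\textbf{Step 5: the sequence $X$.} The map $c\mapsto(c*W)_0$ extends to an isometry from $L^2(a^2\,d\theta)$ into the square integrable functions of $W$. Its value is real when $c^\dagger=c$. Since $a>0$ almost everywhere, we can define $X=(1/a)*W$. This sequence is a factor of $W$, so it is stationary and ergodic. It is real and centred, and $\E X_iX_j=\delta_{ij}$. Moreover $W=a*X$, which proves (ii).

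Let $c$ and $Y$ be as in (i), so that $Y=(c/a)*W$. Given $\eps>0$, choose $c'$ in our list with $\|c-c'a\|_{L^2(\T)}<\eps$. Then $\E(Y_0-(c'*W)_0)^2<\eps^2$. Also $\mu^{c'}$ is within distance $\eps$ of the law of $|c(U)|\xi$. By \eqref{eq:L2}, the ergodic theorem and \eqref{eq:rational}, almost surely
\[
\limsup_nd\big(\mu_n(Y),\ \text{law of }|c(U)|\xi\big)\le(2\sqrt2+1)\,\eps .
\]
So $\mu_n(Y)$ converges almost surely to the law of $|c(U)|\xi$.

In the Toeplitz case this proves (i), since $Y_0/\sqrt n\to0$. In the Hankel case, $\|H_n(Y)/\sqrt n\|_2$ is almost surely bounded by the ergodic theorem. So Lemma \ref{lem:hankel} applies to almost every realization. It shows that the ESD of $H_n(Y)/\sqrt n$ has the same limit as its symmetrization $\mu_n(Y)$.
\end{proof}

\section{Properties of LSDs for general stationary entries}\label{sec:sym}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
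All limits in $n$ are taken along the given subsequence. The expected ESDs converge to $\E\mu$, so the matrices form a tight sequence.

\vskip3pt
\noindent\textbf{Hankel matrices.} Symmetry follows from Lemma \ref{lem:hankel}. Suppose that the convergence holds in probability, so that $\mu=\mu(Y)$ is a measurable function of $Y$. The matrices $H_n(\sigma Y)$ and $S^{-1}H_n(Y)$ differ in at most one row. By interlacing of singular values, $\mu(\sigma Y)$ and $\mu(Y)$ have the same image under $x\mapsto|x|$. Both are symmetric, so they are equal almost surely. If $Y$ is ergodic, $\mu$ is therefore non-random.

\vskip3pt
\noindent\textbf{Toeplitz matrices.} Put $T^{(k)}=T_n(\sigma^kY)/\kappa_n$ and $L=L_n(Y)/\kappa_n$. Since $\kappa_n\to\infty$, Lemma \ref{lem:shift} gives, for fixed $k$,
\begin{equation}\label{eq:Tk}
T^{(k)}\approx S^kL+L^*S^{-k}\approx S^kL+S^{-k}L^* .
\end{equation}

We first show that $L$ is tight. By stationarity, $T^{(1)}$ has the same law as $T^{(0)}$, so both are tight. By \eqref{eq:Tk},
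\[
(S-S^{-1})L\approx T^{(1)}-S^{-1}T^{(0)},
\]
and hence the left side is tight. The pseudo-inverse $Q$ of $S-S^{-1}$ is tight, because its non-zero singular values are the finite numbers among $1/|2\sin(2\pi j/n)|$, $0\le j<n$. Also $Q(S-S^{-1})-I$ has rank at most two. Thus $L\approx Q(S-S^{-1})L$ is tight.

We next replace $L$ by a bounded matrix that still almost commutes with $S$. For $\eta>0$ let
\[
K=L(I+\eta L^*L)^{-1}.
\]
Then $\|K\|\le\frac12\eta^{-1/2}$, and $\rho(L-K)\le\pi_L(s)+\eta s^3$ for every $s>0$. Given $\eps>0$, fix $\eta$ with $\limsup_n\E\rho(L-K)\le\eps$. The matrices $B^{(k)}=S^kK+K^*S^{-k}$ have norm at most $\eta^{-1/2}$. By \eqref{eq:Tk} and Lemma \ref{lem:rho},
\begin{equation}\label{eq:TB}
\limsup_n\E\big|\tau f(T^{(k)})-\tau f(B^{(k)})\big|\le2\eps\qquad\text{for }f\in\mathcal F .
\end{equation}

The matrix $SLS^{-1}-L$ has rank at most two, so $SKS^{-1}-K$ has rank at most six. For fixed $h$ and $k$ it follows that
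\[
\tau\big((B^{(k)})^h\big)=\sum_w\tau\big(S^{k\ell(w)}w(K)\big)+O(1/n),
\]
where $w$ runs over the words of length $h$ and the implied constant is non-random. The contribution of the balanced words does not depend on $k$, and it is zero when $h$ is odd. For any other word and $n>Jh$, \eqref{eq:bessel} and the Cauchy--Schwarz inequality give
\[
\frac1J\sum_{k=1}^J\big|\tau(S^{k\ell(w)}w(K))\big|\le\eta^{-h/2}J^{-1/2}.
\]

Let $f\in\mathcal F$. Approximate it within $\eps$ on $[-\eta^{-1/2},\eta^{-1/2}]$ by a polynomial, chosen odd if $f$ is odd. Let $\beta_n$ be the contribution of the balanced words to the trace of this polynomial in $B^{(k)}$. It does not depend on $k$, and it vanishes if $f$ is odd. With \eqref{eq:TB}, we obtain
\[
\limsup_n\frac1J\sum_{k=1}^J\E\big|\tau f(T^{(k)})-\beta_n\big|\le3\eps+CJ^{-1/2},
\]
where $C$ does not depend on $J$. By stationarity, neither $\E|\tau f(T^{(k)})|$ nor $\E|\tau f(T^{(k+1)})-\tau f(T^{(k)})|$ depends on $k$. Letting $J\to\infty$ and then $\eps\to0$, we conclude that
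\begin{align}
\E|\tau f(T^{(0)})|&\to0\qquad\text{for odd }f\in\mathcal F,\label{eq:odd}\\
\E|\tau f(T^{(1)})-\tau f(T^{(0)})|&\to0\qquad\text{for all }f\in\mathcal F.\label{eq:inv}
\end{align}

By \eqref{eq:odd}, $\int f\,d\mu=0$ almost surely for every odd $f\in\mathcal F$. Countably many such $f$ suffice to test symmetry, so $\mu$ is almost surely symmetric. If the convergence holds in probability, then \eqref{eq:inv} gives $\mu(\sigma Y)=\mu(Y)$ almost surely. For ergodic $Y$, the measure $\mu$ is therefore non-random.
\end{proof}

\begin{remark}
We have not shown that the uncorrelated sequence $X$ is bounded, and the bounded sequence $W$ is correlated. We do not know whether a non-degenerate compactly supported LSD can arise from stationary entries with values $\pm1$. We also do not know the smallest possible support of an LSD of variance one, and we do not claim that $R_T$ and $R_H$ are optimal.
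\end{remark}

\begin{thebibliography}{99}

\bibitem{ALY} A.~Adhikari, M.~Lemm and H.-T.~Yau, \emph{Global eigenvalue distribution of matrices defined by the skew-shift}, Anal. PDE \textbf{14} (2021), 1153--1198.

\bibitem{ABM} K.~Adhikari, A.~Bose and S.~N.~Maurya, \emph{Convergence of high dimensional Toeplitz and related matrices with correlated inputs}, arXiv:2310.03479.

\bibitem{BS} Z.~Bai and J.~W.~Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, second ed., Springer, 2010.

\bibitem{BMP} M.~Banna, F.~Merlev\`ede and M.~Peligrad, \emph{On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries}, Stochastic Process. Appl. \textbf{125} (2015), 2700--2726.

\bibitem{Bha} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{BiS} R.~Biswas and A.~Sen, \emph{Limiting eigenvalue distribution of heavy-tailed Toeplitz matrices}, arXiv:2304.12564.

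\bibitem{BHS} A.~Bose, R.~S.~Hazra and K.~Saha, \emph{Limiting spectral distribution of circulant type matrices with dependent inputs}, Electron. J. Probab. \textbf{14} (2009), 2463--2491.

\bibitem{BDJ} W.~Bryc, A.~Dembo and T.~Jiang, \emph{Spectral measure of large random Hankel, Markov and Toeplitz matrices}, Ann. Probab. \textbf{34} (2006), 1--38.

\bibitem{Chu} D.~C.~Chu, \emph{Polyphase codes with good periodic correlation properties}, IEEE Trans. Inform. Theory \textbf{18} (1972), 531--532.

\bibitem{GS} C.~Garoni and S.~Serra-Capizzano, \emph{Generalized Locally Toeplitz Sequences: Theory and Applications, Vol.~I}, Springer, 2017.

\bibitem{HM} C.~Hammond and S.~J.~Miller, \emph{Distribution of eigenvalues for the ensemble of real symmetric Toeplitz matrices}, J. Theoret. Probab. \textbf{18} (2005), 537--566.

\bibitem{HL} G.~H.~Hardy and J.~E.~Littlewood, \emph{Some problems of Diophantine approximation II}, Acta Math. \textbf{37} (1914), 193--239.

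\bibitem{HMS} S.~Hon, M.~A.~Mursaleen and S.~Serra-Capizzano, \emph{A note on the spectral distribution of symmetrized Toeplitz sequences}, arXiv:1810.02807.

\bibitem{Lan} H.~J.~Landau, \emph{The inverse eigenvalue problem for real symmetric Toeplitz matrices}, J. Amer. Math. Soc. \textbf{7} (1994), 749--767.

\bibitem{Lit} J.~E.~Littlewood, \emph{On the mean values of certain trigonometrical polynomials}, J. London Math. Soc. \textbf{36} (1961), 307--334.

\bibitem{Mar} J.~Marklof, \emph{Limit theorems for theta sums}, Duke Math. J. \textbf{97} (1999), 127--153.

\bibitem{Mau} S.~N.~Maurya, \emph{Limiting spectral distribution of Toeplitz and Hankel matrices with dependent entries}, arXiv:2306.15533.

\bibitem{MV} H.~L.~Montgomery and R.~C.~Vaughan, \emph{The large sieve}, Mathematika \textbf{20} (1973), 119--134.

\bibitem{Rud} W.~Rudin, \emph{Some theorems on Fourier coefficients}, Proc. Amer. Math. Soc. \textbf{10} (1959), 855--859.

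\end{thebibliography}

\end{document}
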